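\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Minimax-Optimal Online Learning of Linear Parametric Models under
Non-smooth Regularization using Kalman Filtering and Proximal Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the regret attainable when $n$ parameters of a linear
time-varying model are learned from $N$ bounded samples under a non-smooth convex
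regularizer, accessed only through its Euclidean proximal operator. For their
EKF-ADMM method, Frascati and Bemporad bound the objective regret and the
constraint violation by $\mathcal O(\sqrt N)$. We give a deterministic Kalman
recursion with regret $\mathcal O(n\log N)$ and no constraint violation. Its cost
per sample is quadratic in $n$, and it uses at most two proximal evaluations per
sample on average. The regularizer need not be Lipschitz, finite, or strongly
convex. With more iterations per sample, a randomized version approaches the
regret $\frac12nY^2\log N$, where $Y$ bounds the outputs, and this constant is
minimax optimal. A second randomized method attains the optimal constant with only
$\tilde{\mathcal O}(\sqrt N)$ proximal evaluations in total, for fixed $n$.
\end{abstract}

\section{Introduction}
Models that are updated while a plant is running must often stay sparse or respect
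known bounds on their coefficients. Such requirements are expressed by adding a
non-smooth term $g$ to the prediction loss, for example an $\ell_1$ norm, a
group-Lasso penalty, or the indicator function of a set. These terms have cheap
Euclidean proximal operators. Their proximal operators in the metric of a Kalman
covariance matrix, on the other hand, require an iterative solver. It is therefore
natural to ask how well one can learn with Kalman updates and a few Euclidean
proximal steps.

The online alternating direction method of multipliers (ADMM) keeps two copies of
the parameter vector, one for the loss and one for $g$. Its objective regret and
its cumulative constraint violation are $\mathcal O(\sqrt N)$ after $N$ samples
\cite{WB,ZXWZ}, and logarithmic under strong convexity \cite{WB}, which a squared
error with fewer outputs than parameters does not have. Frascati and Bemporad
\cite{FB} merged ADMM with the extended Kalman filter (EKF). For linear
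time-varying models and convex $g$, they obtain the same two $\mathcal O(\sqrt N)$
bounds when the covariance is frozen after a transient and several quantities stay
bounded along the trajectory.

Logarithmic regret is known for other methods. Without $g$, the
Vovk--Azoury--Warmuth (VAW) forecaster \cite{AW,Vovk} has the optimal leading term
$\frac12nY^2\log N$. The online Newton step (ONS) \cite{HAK}, its composite
versions \cite{UE,Wcomp}, and constrained VAW \cite{FS} have regret
$\mathcal O(n\log N)$, but solve a constrained or non-smooth problem in a variable
metric at every sample. For constraint sets this cost was reduced in \cite{MG,WZZ},
and Bai, Zhang, and Zhang \cite{BZZ} recently brought it down to one Euclidean
projection and $\mathcal O(n^2)$ operations per sample. These three results
require exp-concave losses with bounded gradients, and a squared error plus a
convex penalty need have neither property. Their leading constants also exceed the
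VAW constant.

The contribution of this paper is to obtain the optimal rate, and then the optimal
constant, for general convex $g$ using Euclidean proximal steps only. Both proposed
methods return a single estimate, at which the loss and the regularizer are
evaluated, so there is no consensus constraint to violate. The first appends the
value of $g$ to the state of the filter and turns the proximal steps of each
iteration into one scalar fake measurement. The second, intended for long horizons,
rounds the information matrix at random so that the estimate seldom has to be
recomputed.

Section~\ref{sec:KF} states the problem and recalls the filter.
Section~\ref{sec:alg} describes the two methods, and Section~\ref{sec:regret}
bounds their regret. Section~\ref{sec:tight} gives lower bounds, and
Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and the spectral norm,
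$\norm{v}_P^2=v^\top Pv$, and $e_i$ for the $i$th unit vector. Logarithms are
natural unless a base is shown, and $\tilde{\mathcal O}$ hides logarithmic factors.
A \emph{proximal evaluation} returns, for chosen $x$ and $\rho>0$, the point
$v=\prox_{g/\rho}(x)=\argmin_u g(u)+\frac\rho2\norm{u-x}^2$ and the value $g(v)$.
For closed convex $g$ we have $\rho(x-v)\in\partial g(v)$. If $0$ minimizes $g$,
then $\norm v\le\norm x$, because the proximal operator is nonexpansive and
fixes $0$.

\section{Kalman filtering for online model learning}
\label{sec:KF}
The data are matrices $C_k\in\R^{n_y\times n}$ and measurements $y_k\in\R^{n_y}$,
$k=0,\dots,N-1$. The loss at step $k$ is
\[
f_k(x)=\tfrac12\norm{y_k-C_kx}^2 .
\]
A noise covariance $R_k\succ0$ is accounted for by multiplying $C_k$ and $y_k$ by
$R_k^{-1/2}$. The learner chooses $x_k$ before reading $y_k$. Its regret against a
vector $x^\star$, such as the best one in hindsight, is
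\begin{equation}
R(N)=\sum_{k=0}^{N-1}\big(f_k(x_k)+g(x_k)\big)
-\sum_{k=0}^{N-1}\big(f_k(x^\star)+g(x^\star)\big).
\label{eq:regret}
\end{equation}
Suppose that $\norm{y_k}\le Y$, $\norm{C_k}\le X$, and $\norm{x^\star}\le D$. We
measure $x$ in units of $D$, $y$ in units of $Y$, and $f_k,g$ in units of $Y^2$.
Then $Y=D=1$ and $\norm{C_k}\le L:=\max\{1,XD/Y\}$. Regret bounds in the original
units are recovered by multiplying by $Y^2$.

A Kalman filter with estimate $\xi$, covariance $\Pi$, and no process noise
represents a quadratic function
$\Phi(\xi')=\min\Phi+\frac12\norm{\xi'-\xi}_{\Pi^{-1}}^2$. Let $\ell$ be an affine
function with gradient $a$. Processing a measurement $c$ of $\ell$ with variance
$1/\mu$ adds $\frac\mu2(\ell(\xi')-c)^2$ to $\Phi$. The corresponding correction is
\begin{equation}
\xi\gets\xi+\frac{c-\ell(\xi)}{\mu^{-1}+a^\top\Pi a}\,\Pi a,\qquad
\Pi\gets\Pi-\frac{\Pi aa^\top\Pi}{\mu^{-1}+a^\top\Pi a}.
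\label{eq:kf}
\end{equation}
Vector measurements are processed row by row. Adding a linear term $b^\top\xi'$ to
$\Phi$ moves $\xi$ to $\xi-\Pi b$ and leaves $\Pi$ unchanged.

The filter for the unregularized problem has information matrix
$H_k=I+\sum_{i<k}C_i^\top C_i$. For a parameter $\kappa\in[\frac12,1]$, define
\begin{equation}
h_k=\tr(C_kH_k^{-1}C_k^\top),\qquad
\theta_k=\frac{\kappa}{\kappa+h_k},\qquad
\Lambda_N=\log\det H_N\le n\log(1+NL^2).
\label{eq:theta}
\end{equation}
For $g=0$, the VAW forecaster has regret at most
$\frac12\norm{x^\star}^2+\frac12\Lambda_N$. With scalar outputs, its prediction is
the Kalman prediction multiplied by $\theta_k$ with $\kappa=1$. We borrow this
scaling. Each of our methods computes a vector $v_k$ from the samples before $k$,
and can return either of two estimates:
\begin{itemize}
\item the \emph{scaled} estimate $x_k=\theta_kv_k$, which uses the regressor $C_k$
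and has the same sparsity pattern as $v_k$; in this case we put $\sigma=1$;
\item the \emph{unscaled} estimate $x_k=v_k$, which does not use $C_k$; in this case
$\sigma$ is a deterministic bound on the innovations $\norm{y_k-C_kv_k}$.
\end{itemize}

\section{Kalman filtering under non-smooth regularization}
\label{sec:alg}
\subsection{Fake measurements from the epigraph}
We use the extended state $\xi=(\hat x,s)\in\R^{n+1}$, where $s$ stands for the
value of $g$. The regularizer then becomes the linear cost $s$. The comparators
that matter lie in
\[
\mathcal U=\{(u,g(u)):\ \norm u\le1,\ g(u)\le1\}.
\]
A \emph{cut} at $\xi$ is an affine function $\ell$ such that $0\le\ell\le1$ on
$\mathcal U$ and the \emph{depth} $\delta=-\ell(\xi)$ is positive. For any cut and
any $\mu>0$,
\begin{equation}
\tfrac\mu2\big(\ell-\tfrac12\big)^2-\tfrac\mu8
=\tfrac\mu2\,\ell(\ell-1)\le0\quad\text{on }\mathcal U .
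\label{eq:slab}
\end{equation}
The fake measurement $\ell=\frac12$ therefore reduces the covariance at no cost to
any comparator. Inequality \eqref{eq:slab} is the device behind the
bounding-ellipsoid updates of set-membership identification \cite{FH}. Representing
a regularizer by fake measurements is the idea of \cite{FB}. Keeping an
unconstrained internal state and predicting with a nearby feasible point goes back
to \cite{CO}, and is also used in \cite{BZZ}.

Algorithm~\ref{alg:cut} finds a point $v$ near $\hat x$, together with a cut whose
depth controls the cost of using $v$ in place of $\xi$. Its search over $\rho$ is
what removes the need for a Lipschitz constant of $g$.

\begin{algorithm}[ht]
\caption{CUT}\label{alg:cut}
\begin{algorithmic}
\REQUIRE $\xi=(\hat x,s)$, $\varepsilon\in(0,\frac12]$, $L$
\IF{$\norm\xi>3$}
\RETURN $v=0$ and $\ell(\xi')=\frac12-\xi^\top\xi'/(3\norm\xi)$
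\ENDIF
\FOR{$i=0,1,2,\dots$}
\STATE $\varepsilon_i\gets2^i\varepsilon$,\quad $\rho\gets L^2/\varepsilon_i$,\quad
$v\gets\prox_{g/\rho}(\hat x)$,\quad $w\gets\rho(\hat x-v)$
\STATE $\ell_i(x',s')\gets\big(s'-g(v)-w^\top(x'-v)\big)/(1+4\norm w)$
\IF{$-\ell_i(\xi)\le\varepsilon_i$}
\RETURN $v$ and $\ell=\ell_{i-1}$ (no cut if $i=0$)
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:kfcut} is the resulting filter. The parameter $n_a\ge1$ is the
mean number of iterations per sample, and the algorithm is deterministic when
$n_a=1$. Its constants are
\begin{equation}
\beta=\frac1{2\sqrt{n_a}},\qquad \kappa=1-\beta,\qquad
B_N=2(n+1)\log(4n_aNL),\qquad \varepsilon=\frac{5B_N}{N\sqrt{n_a}} .
\label{eq:par}
\end{equation}

\begin{algorithm}[ht]
\caption{KF-CUT}\label{alg:kfcut}
\begin{algorithmic}
\REQUIRE $N$, $L$, $n_a$;\quad $\xi=0$, $\Pi=I_{n+1}$, $k=0$
\WHILE{$k<N$}
\STATE (a) $\xi\gets\xi-\Pi e_{n+1}/n_a$
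\STATE (b) obtain $v$, and possibly a cut $\ell$, from Algorithm~\ref{alg:cut} at $\xi$
\STATE (c) if there is a cut, with gradient $a$ and depth $\delta$, apply
\eqref{eq:kf} with $c=\frac12$, $\mu=\beta\delta/(a^\top\Pi a)$
\STATE (d) independently, with probability $1/n_a$: set $v_k=v$ and output $x_k$;
then process the measurement $y_k$ of $[C_k\ \,0]\,\xi$ with unit covariance, and
set $k\gets k+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Lazy updates of the information matrix}
Let $z(x)=(x,-1)\in\R^{n+1}$. For a symmetric matrix $W=\diag(M,t)\succ0$ with
blocks of sizes $n+1$ and $1$, define
\[
F[W](x)=\tfrac12z(x)^\top Mz(x)+t\,g(x).
\]
The samples before $k$ are summarized by
\[
W_k=\diag\Big(I_{n+1}+\sum_{i<k}[C_i\ \,y_i]^\top[C_i\ \,y_i],\ k+1\Big),
\qquad\text{so that}\qquad F[W_{k+1}]=F[W_k]+f_k+g .
\]
Relative to $W_k$ itself, the total variation of this sequence is only logarithmic
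in $N$. Algorithm~\ref{alg:lazy} exploits this by rounding a whitened copy of $W_k$
to a randomly shifted grid, and recomputing the estimate only when the rounded
matrix changes. Random grids come from the lazy leader of Kalai and Vempala
\cite{KV} for linear losses; see \cite{SK} for lazy methods with convex and strongly
convex losses. The epochs are a form of determinant doubling \cite{APS}. Here the
rounding also perturbs the curvature and the weight of $g$, and we will show that
its cost is of second order in the mesh $\eta$. The constants are
\begin{equation}
\bar J=1+(n+2)\log_2(1+2NL^2),\quad
\eta=\frac1{\sqrt{(n+2)\bar JN}},\quad
\kappa=1-\frac1{2\sqrt N},\quad K=5NL^2 .
\label{eq:par2}
\end{equation}

\begin{algorithm}[ht]
\caption{KF-LAZY}\label{alg:lazy}
\begin{algorithmic}
\REQUIRE $N$, $L$
\FOR{$k=0,\dots,N-1$}
\IF{$k=0$ or $\tr(G^{-1}W_kG^{-\top}-I)>1$}
\STATE start an epoch: compute the Cholesky factorization $W_k=GG^\top$
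\STATE draw $\omega_{ij}=\omega_{ji}$ uniformly in $[0,1)$, independently for $i\le j$
\ENDIF
\STATE $S_k\gets G^{-1}W_kG^{-\top}$
\STATE $\tilde S_k\gets S_k$ with each entry $(i,j)$ of the two diagonal blocks
rounded to the nearest point of $\eta(\mathbb Z+\omega_{ij})$
\IF{an epoch starts at $k$ or $\tilde S_k\ne\tilde S_{k-1}$}
\STATE $v_k\gets$ a point at which $F[G\tilde S_kG^\top]+g$ is within $K^{-8}$ of
its minimum
\ELSE
\STATE $v_k\gets v_{k-1}$
\ENDIF
\STATE output $x_k$, read $y_k$, and form $W_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}
A true measurement costs $\mathcal O(n_yn^2)$ arithmetic operations in both
methods, including the update of $H_k^{-1}$ needed for $\theta_k$. An iteration of
KF-CUT adds $\mathcal O(n^2)$ operations, plus $\mathcal O(n)$ for each proximal
evaluation. It never makes more than $2+\log_2(3/\varepsilon)$ evaluations, and one
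projection is enough if $g$ is an indicator function. No matrix is inverted or
factorized. By comparison, the cost reported in \cite{FB} for EKF-ADMM is
$\mathcal O(n^3+n_an^2)$ per sample. Each minimization in KF-LAZY takes
$\mathcal O(n^2\log K)$ proximal evaluations, with $\mathcal O(n^2)$ operations for
each (Appendix~\ref{app:lazy}).

\section{Regret analysis}
\label{sec:regret}
Theorem~4.1 of \cite{FB} concerns two sequences $x_k$ and $\nu_k$. It bounds the
objective regret $R_f(N)$, which is \eqref{eq:regret} with $g(\nu_k)$ in place of
$g(x_k)$, and the violation $R_c(N)=\sum_k\norm{x_{k+1}-\nu_k}^2$ of the constraint
$x=\nu$. We bound $R(N)$, for which the two copies coincide. In the index convention
of $R_c$, one may label $\nu_k=x_{k+1}$ with $x_N=0$. Under A1 below, this gives
$R_c(N)=0$ and $R_f(N)\le R(N)$.

Expectations refer to the random draws of the algorithms, for an arbitrary fixed
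data sequence.

\begin{theorem}
\label{thm:cut}
Consider Algorithm~\ref{alg:kfcut} with the constants \eqref{eq:par}, and suppose
that $\varepsilon\le\frac12$. Assume the following:
\begin{enumerate}
\item[A1.] $g:\R^n\to[0,+\infty]$ is closed and convex, and $g(0)=0$;
\item[A2.] $\norm{y_k}\le1$ and $\norm{C_k}\le L$ for all $k$, where $L\ge1$;
\item[A3.] $\norm{x^\star}\le1$.
\end{enumerate}
Then one can always take $\sigma\le4L$, and
\begin{equation}
\E R(N)\le1+\frac{\sigma^2}2\Lambda_N+\frac{263\,L^2B_N}{\sqrt{n_a}} .
\label{eq:main}
\end{equation}
The expected number of proximal evaluations is at most $2n_aN$. For $n_a=1$ both
statements hold without expectation. In particular,
$R(N)=\mathcal O(nL^2\log(4NL))$ with at most $2N$ proximal evaluations.
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:cut}.\hfill$\Box$

\medskip
The condition on $\varepsilon$ excludes nothing of interest: if
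$\varepsilon>\frac12$, the constant estimate $0$ has regret at most
$N/2<5B_N/\sqrt{n_a}$. Since the case $n_a=1$ is deterministic, it also covers data
generated in closed loop from the estimates. The next theorem removes the last term
of \eqref{eq:main} and Assumption~A3.

\begin{theorem}
\label{thm:lazy}
Under A1 and A2, Algorithm~\ref{alg:lazy} with the constants \eqref{eq:par2}
satisfies, for every $x^\star\in\R^n$,
\begin{equation}
\E R(N)\le1+\frac12\norm{x^\star}^2
+\frac{\sigma^2}2\Big(1+\frac1{\sqrt N}\Big)\Lambda_N .
\label{eq:main2}
\end{equation}
The expected total number of proximal evaluations is
$\mathcal O\big(n^5\sqrt N\log^{5/2}(5NL^2)\big)$.
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:lazy}.\hfill$\Box$

\medskip
Substituting the bound on $\Lambda_N$ from \eqref{eq:theta} gives the following
statement in the original units.

\begin{corollary}
\label{cor}
Fix $n,X,Y,D$ and use scaled estimates. Uniformly over all $g$ satisfying A1,
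KF-CUT has expected regret at most $(1+o(1))\frac12nY^2\log N$ whenever $n_a\le N$
tends to infinity, however slowly. KF-LAZY has expected regret at most
$\frac12nY^2\log N+\mathcal O(1)$, and its expected number of proximal evaluations
per sample tends to zero.
\end{corollary}

Assumption A1 is the condition on $g$ used in \cite{FB}. The conditions imposed
there on the gradients, losses, and covariances along the trajectory are replaced by
A2, which involves only the data. No excitation condition is needed. A gradient
bound alone could not give logarithmic regret: small $C_k$ and large $y_k$ reproduce
linear losses, whose minimax regret on an interval has order $\sqrt N$ \cite{Ora}.

To compare with \cite{BZZ}, let $g$ be the indicator function of the unit ball. The
losses are then exp-concave with constant $(1+L)^{-2}$, and the coefficient of
$\log N$ in \cite[Theorem~1 and Lemma~2]{BZZ} exceeds $\frac n2(1+L)^2$. In
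\eqref{eq:main2} it is $\frac n2(1+L)^2$ for unscaled estimates and $\frac n2$ for
scaled ones.

\section{Lower bounds}
\label{sec:tight}
The rate $\sqrt N$ in \cite{FB} cannot be improved by a sharper analysis of the
frozen filter. Take $n=1$ and $g=0$. Let the data be zero until the covariance is
frozen, and let $C_k=1$ on the remaining $N'$ samples. For any tuning, the recursion
becomes $x_{k+1}=x_k+c(y_k-x_k)$, started at $0$, with a constant $c\in(0,1)$. If
$c\le1/\sqrt{N'}$, the data $y_k=1$ give a loss of at least $\frac18$ on each of the
first $\sqrt{N'}/2$ samples, while $x^\star=1$ has no loss. Otherwise, let $y_k$
alternate between $1$ and $-1$. Then $r_k=-x_ky_k$ satisfies $r_{k+1}=c-(1-c)r_k$, so
$0\le r_k\le c$ and $r_k+r_{k+1}\ge c$. The regret against $x^\star=0$ is at least
$\sum_kr_k\ge c\lfloor N'/2\rfloor$. In both cases it is $\Omega(\sqrt{N'})$.

The constant in Corollary~\ref{cor} is optimal over the class A1. For $g=0$ this is
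classical \cite{TW,Vovk,GGHS}. We record the argument of \cite{GGHS} in the present
setting, where it also covers bound constraints.

\begin{proposition}
\label{prop:low}
Fix $n$, and let $g$ satisfy A1 and vanish near the origin. For every algorithm,
even a randomized one that knows all the $C_k$ in advance, there are data and
$x^\star$ satisfying A2 and A3 such that
\[
\E R(N)\ge\tfrac n2(\log N-\log\log N)-\mathcal O(1).
\]
The same bound holds for $R_f(N)$, whatever the value of $R_c(N)$.
\end{proposition}
\textbf{Proof.} See Appendix~\ref{app:low}.\hfill$\Box$

\section{Conclusions}
\label{sec:concl}
For linear time-varying models with bounded data, Kalman updates and Euclidean
proximal steps are enough to reach the minimax regret under general convex
regularization, with no constraint violation. The optimal rate in $n$ and $N$ is
attained deterministically with two proximal evaluations per sample on average. The
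optimal constant is attained in expectation, even with a vanishing number of
evaluations per sample. The results are theoretical: the numerical constants have
not been optimized, and KF-LAZY is guaranteed to save evaluations only when $N$
exceeds a high power of $n$. As in \cite{FB}, the horizon is known, and the analysis
does not cover nonlinear models or $\ell_0$ penalties. We leave open whether a
deterministic method can attain the optimal constant with one proximal evaluation
and $\mathcal O(n^2)$ operations per sample.

\appendix
\section{Proof of Theorem~\ref{thm:cut}}
\label{app:cut}
If $g(x^\star)>\frac12$, the total loss of $x^\star$ exceeds
$N/2\ge\sum_kf_k(0)$. Replacing $x^\star$ by $0$ then increases the regret and does
not increase either bound. In both theorems we may thus assume
$g(x^\star)\le\frac12$. Define
\[
\tilde R=\sum_k\big(\theta_kf_k(v_k)+g(v_k)\big)
-\sum_k\big(f_k(x^\star)+g(x^\star)\big).
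\]

\begin{lemma}
\label{lem:scale}
For all $x,x'\in\R^n$,
\begin{equation}
f_k(x')+\tfrac\kappa2\norm{x'-x}_{H_k}^2\ge\theta_kf_k(x).
\label{eq:innov}
\end{equation}
For both kinds of estimate,
$R(N)\le\tilde R+\frac{\sigma^2}2\big(1+2(1-\kappa)\big)\Lambda_N$.
\end{lemma}
\textbf{Proof.} We have
$\norm{y_k-C_kx}\le\norm{y_k-C_kx'}+\sqrt{h_k}\,\norm{x'-x}_{H_k}$. By the
Cauchy--Schwarz inequality, the square of the right-hand side is at most
$(1+h_k/\kappa)(2f_k(x')+\kappa\norm{x'-x}_{H_k}^2)$. This proves \eqref{eq:innov}.

Next,
\[
f_k(x_k)+g(x_k)\le\theta_kf_k(v_k)+g(v_k)+\tfrac{\sigma^2}2(1-\theta_k).
\]
For $x_k=\theta_kv_k$ this follows from convexity, $f_k(0)\le\frac12$, and A1. For
$x_k=v_k$ it follows from $f_k(v_k)\le\sigma^2/2$. Finally,
\[
\kappa(1-\theta_k)\le\frac{h_k}{1+h_k}\le\log(1+h_k)
\le\log\det(I+C_kH_k^{-1}C_k^\top)=\log\frac{\det H_{k+1}}{\det H_k}.
\]
Sum over $k$ and use $1/\kappa\le1+2(1-\kappa)$.\hfill$\Box$

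\begin{lemma}
\label{lem:cut}
Any function $\ell$ returned by Algorithm~\ref{alg:cut} is a cut with
$0<\norm{\nabla\ell}\le1$ and depth $\delta>\varepsilon$. Put $\delta=0$ if no cut is
returned, and let $\bar\delta=\min\{\delta,3\}$. The algorithm makes at most
$1+\bar\delta/\varepsilon$ proximal evaluations, and $\norm v\le3$. If
$\norm\xi\le3$, then
\begin{equation}
g(v)+4L^2\norm{\hat x-v}\le s+17L^2(\varepsilon+2\bar\delta).
\label{eq:price}
\end{equation}
\end{lemma}
\textbf{Proof.} If $\norm\xi>3$, then $0\le\ell\le1$ on $\mathcal U$ because points
of $\mathcal U$ have norm at most $\sqrt2<\frac32$. Also
$\norm{\nabla\ell}=\frac13$ and $\delta=\norm\xi/3-\frac12\ge\norm\xi/6>\frac12$.

Let $\norm\xi\le3$. In each pass, $\norm v\le\norm{\hat x}\le3$ and
$w\in\partial g(v)$. On $\mathcal U$, the numerator of $\ell_i$ is therefore
nonnegative and at most $1+4\norm w$. Its gradient $(-w,1)$ is nonzero and has norm
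at most $1+\norm w$. The subgradient inequality at $0$ gives $g(v)\le w^\top v$, so
\[
-\ell_i(\xi)\le\frac{w^\top\hat x-s}{1+4\norm w}\le3 .
\]
Hence the loop stops no later than the first $i$ with $\varepsilon_i\ge3$, and
$\delta=\bar\delta$. If it stops at $i\ge1$, then $\delta>2^{i-1}\varepsilon$, which
gives $i\le2^{i-1}<\delta/\varepsilon$ and $\varepsilon_i<2\delta$. Thus, in all
cases, there are at most $1+\bar\delta/\varepsilon$ evaluations and
$\varepsilon_i\le\varepsilon+2\bar\delta$.

In the last pass, $\hat x-v=\varepsilon_iw/L^2$, and the stopping test reads
$g(v)+\varepsilon_i\norm w^2/L^2-s\le\varepsilon_i(1+4\norm w)$. Therefore
\[
g(v)+4L^2\norm{\hat x-v}-s
\le\varepsilon_i\big(1+8\norm w-\norm w^2/L^2\big)
\le\varepsilon_i(1+16L^2)\le17L^2\varepsilon_i ,
\]
which proves \eqref{eq:price}.\hfill$\Box$

\medskip
Write $m=n_a$ and number the iterations of Algorithm~\ref{alg:kfcut} by
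$j=1,\dots,J$. Let $b_j\in\{0,1\}$ indicate that step (d) is executed. Then
$\E J=mN$. Let $\xi_j=(\hat x_j,s_j)$ and $\Pi_j$ be the state and covariance after
step (a), and let $k(j)$ be the sample index at that moment. Let $\delta_j$ and
$\mu_j$ be the depth and weight of the cut, both zero if there is none. Put
$\gamma_j=\frac38\mu_j\delta_j$.

\medskip\noindent\emph{Step 1: the potential.}
Start from $\Phi(\xi')=\frac12\norm{\xi'}^2$, where $\xi'=(x',s')$. Add $s'/m$ in
step (a), $\frac{\mu_j}2\ell(\ell-1)$ in step (c), and $f_k(x')$ in step (d). By
Section~\ref{sec:KF}, the state is always the minimizer of $\Phi$ and $\Pi^{-1}$ is
its Hessian. In particular, $\Pi_j^{-1}\succeq\diag(H_{k(j)},1)\succeq I$. Let
$\phi_j$ be the minimum of $\Phi$ after iteration $j$, with $\phi_0=0$. After step
(a),
\[
\Phi(\xi')\ge\phi_{j-1}+s_j/m+\tfrac12\norm{\xi'-\xi_j}_{\Pi_j^{-1}}^2 .
\]
Suppose there is a cut, and put $r=a^\top(\xi'-\xi_j)$. Then
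$\ell(\ell-1)\ge-\ell=\delta_j-r$ and
$\norm{\xi'-\xi_j}_{\Pi_j^{-1}}^2\ge r^2/(a^\top\Pi_ja)$. By the choice of $\mu_j$,
\[
\tfrac{\mu_j}2\ell(\ell-1)+\tfrac\beta2\norm{\xi'-\xi_j}_{\Pi_j^{-1}}^2
\ge\tfrac{\mu_j}2\big(\delta_j-r+r^2/\delta_j\big)\ge\gamma_j .
\]
So after step (c), with or without a cut,
$\Phi(\xi')\ge\phi_{j-1}+s_j/m+\gamma_j+\frac\kappa2\norm{x'-\hat x_j}_{H_{k(j)}}^2$.
Applying \eqref{eq:innov} when $b_j=1$, we obtain
\begin{equation}
\phi_j-\phi_{j-1}\ge s_j/m+\gamma_j+b_j\theta_{k(j)}f_{k(j)}(\hat x_j).
\label{eq:incr}
\end{equation}
Both $(x^\star,g(x^\star))$ and $0$ belong to $\mathcal U$. Evaluating the final
$\Phi$ at these points and using \eqref{eq:slab} gives
\begin{equation}
\phi_J\le1+\sum_kf_k(x^\star)+\frac Jm\,g(x^\star),\qquad \phi_J\le\frac N2 .
\label{eq:final}
\end{equation}

\noindent\emph{Step 2: the total depth is logarithmic.}
We claim that
\begin{equation}
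s_j/m+\gamma_j/2\ge-11/m .
\label{eq:far}
\end{equation}
This is clear if $\norm{\xi_j}\le3$. Otherwise $a^\top\Pi_ja\le\frac19$ and
$\delta_j\ge|s_j|/6$, so $\gamma_j\ge3\beta s_j^2/32$. Minimizing over $s_j$ bounds
the left-hand side below by $-16/(3\beta m^2)=-32/(3m^{3/2})\ge-11/m$.

By \eqref{eq:incr}, \eqref{eq:far}, and the second bound in \eqref{eq:final},
$\sum_j\gamma_j\le N+22J/m$. Every cut has depth greater than $\varepsilon$, so
$\mu_j\le8\gamma_j/(3\varepsilon)$. Hence $\E\sum_j\mu_j\le62N/\varepsilon$.

Step (c) multiplies $\det\Pi^{-1}$ by $1+\beta\delta_j$, and no step decreases this
determinant. The final $\Pi^{-1}$ has norm at most $1+NL^2+\sum_j\mu_j$. Jensen's
inequality gives
\[
\E\sum_j\log(1+\beta\delta_j)\le(n+1)\log\big(1+NL^2+62N/\varepsilon\big)\le B_N ,
\]
where the last step uses $N/\varepsilon\le N^2\sqrt m/5$. Since
$\beta\bar\delta_j\le\frac32$, we have
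$\log(1+\beta\delta_j)\ge\frac25\beta\bar\delta_j$. Therefore
\begin{equation}
\E\sum_j\bar\delta_j\le5\sqrt m\,B_N .
\label{eq:depth}
\end{equation}
By Lemma~\ref{lem:cut}, the expected number of proximal evaluations is at most
$mN+5\sqrt mB_N/\varepsilon=2mN$.

\medskip\noindent\emph{Step 3: the regret.}
Let $o_j=17L^2(\varepsilon+2\bar\delta_j)$. Put $\pi_j=s_j+o_j$ if
$\norm{\xi_j}\le3$, and $\pi_j=\frac12$ otherwise. On the ball of radius $3$ the
residuals are at most $1+3L\le4L$. This justifies $\sigma\le4L$, and shows that
$f_k$ is $4L^2$-Lipschitz there. When $b_j=1$ and $k=k(j)$, we thus have
\[
\theta_kf_k(v_k)+g(v_k)\le\theta_kf_k(\hat x_j)+\pi_j .
\]
Indeed, this follows from \eqref{eq:price} if $\norm{\xi_j}\le3$, and from $v_k=0$
otherwise. Moreover,
\[
\pi_j/m\le s_j/m+\gamma_j+o_j/m .
\]
For $\norm{\xi_j}>3$ this follows from \eqref{eq:far} and $o_j\ge17$. Combining the
last two displays with \eqref{eq:incr} and the first bound in \eqref{eq:final}, we
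find
\[
\tilde R\le1+\Big(\frac Jm-N\Big)g(x^\star)
+\sum_{j\le J}\Big(b_j-\frac1m\Big)\pi_j+\frac1m\sum_{j\le J}o_j .
\]
The $\pi_j$ are uniformly bounded. Both $\pi_j$ and the event $\{j\le J\}$ are
determined by $b_1,\dots,b_{j-1}$, and $\E J=mN$. The second and third terms
therefore have mean zero. By \eqref{eq:depth},
\[
\E\tilde R\le1+17L^2\big(N\varepsilon+10B_N/\sqrt m\big)=1+255L^2B_N/\sqrt m .
\]
Lemma~\ref{lem:scale} adds $\frac{\sigma^2}2\Lambda_N+\sigma^2\beta\Lambda_N$. Since
$\Lambda_N\le B_N$, we have $\sigma^2\beta\Lambda_N\le8L^2B_N/\sqrt m$. This proves
\eqref{eq:main}. For $m=1$ nothing in the argument is random.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:lazy}}
\label{app:lazy}
\emph{Step 1: the number of minimizations.}
The epochs depend only on the data. If consecutive epochs start at $a$ and $b$, and
$W_a=GG^\top$, then $G^{-1}W_bG^{-\top}-I$ is positive semidefinite with trace
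greater than $1$. Hence $\det W_b>2\det W_a$. As $\det W_0=1$ and
$\det W_N\le(1+2NL^2)^{n+2}$, there are at most $\bar J$ epochs.

Within an epoch, the increments $A=S_k-S_{k-1}$ are positive semidefinite, and their
traces sum to at most $1$. The rounded entry $(i,j)$ changes with probability at
most $|A_{ij}|/\eta$, and
\[
\sum_{i,j}|A_{ij}|\le\Big(\sum_i\sqrt{A_{ii}}\Big)^2\le(n+2)\tr A .
\]
The expected number of minimizations is therefore at most
\begin{equation}
\bar J\big(1+(n+2)/\eta\big)=\mathcal O\big(n^3\sqrt N\log^{3/2}K\big).
\label{eq:solves}
\end{equation}

\noindent\emph{Step 2: the loss within an epoch.}
Consider an epoch $k=a,\dots,b-1$, with $b=N$ for the last one. For each such $k$,
the error $\tilde S_k-S_k$ has the law of one and the same symmetric random matrix
$U=\diag(U_1,\tau)$. The upper triangular entries of $U_1$ and the scalar $\tau$ are
independent and uniform on $[-\eta/2,\eta/2]$. Since $\bar J\ge n+2$, we have
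$\norm U\le(n+1)\eta/2\le1-\kappa$. Put $\Delta=GUG^\top$. As $W_a\preceq W_k$,
\begin{equation}
\kappa W_k\preceq W_k+\Delta\preceq\tfrac32W_k,\qquad a\le k\le b .
\label{eq:sandwich}
\end{equation}
Let $V_k(U)=\min F[W_k+\Delta]$, and let $u_k=u_k(U)$ minimize $F[W_k+\Delta]+g$.
The latter function is a convex function plus a quadratic with Hessian at least
$\kappa H_k$. For every $x$, strong convexity and \eqref{eq:innov} give
\begin{align*}
F[W_{k+1}+\Delta](x)
&\ge F[W_k+\Delta](u_k)+g(u_k)+\tfrac\kappa2\norm{x-u_k}_{H_k}^2+f_k(x)\\
&\ge V_k(U)+g(u_k)+\theta_kf_k(u_k).
\end{align*}
The exact minimizer $\tilde u_k$ of $F[G\tilde S_kG^\top]+g$ has the same law as
$u_k(U)$. Minimizing over $x$, summing over $k$, and taking expectations, we obtain
\begin{equation}
\sum_{k=a}^{b-1}\E\big[\theta_kf_k(\tilde u_k)+g(\tilde u_k)\big]
\le\E V_b(U)-\E V_a(U).
\label{eq:epoch}
\end{equation}

\noindent\emph{Step 3: the cost of rounding is of second order.}
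Let $V_k^\circ=\min F[W_k]$. Evaluating $F[W_b+\Delta]$ at the minimizer of $F[W_b]$
and using $\E U=0$ gives $\E V_b(U)\le V_b^\circ$.

For a lower bound on $\E V_a(U)$, let $G_1$ be the first block of $G$, and put
$\zeta=G_1^\top z(x)$ and $Z=U_1-\tau I$. Then
\[
F[W_a+\Delta](x)=(1+\tau)F[W_a](x)+\tfrac12\zeta^\top Z\zeta .
\]
This identity moves the perturbation of the weight of $g$ into the quadratic part.
Let $\zeta^\circ$ be the value of $\zeta$ at the minimizer of $F[W_a]$, and let
$d=\zeta-\zeta^\circ$. Strong convexity gives
$F[W_a](x)\ge V_a^\circ+\frac12\norm d^2$. Since
$(1+\tau)I+Z=I+U_1\succeq\frac12I$,
\begin{align*}
F[W_a+\Delta](x)
&\ge(1+\tau)V_a^\circ+\tfrac12\zeta^{\circ\top}Z\zeta^\circ
+d^\top Z\zeta^\circ+\tfrac14\norm d^2\\
&\ge(1+\tau)V_a^\circ+\tfrac12\zeta^{\circ\top}Z\zeta^\circ-\norm{Z\zeta^\circ}^2 .
\end{align*}
We have $\E\tau=0$, $\E Z=0$, and, by independence of the entries,
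$\E Z^2=\frac{(n+2)\eta^2}{12}I$. Also
$\norm{\zeta^\circ}^2\le2V_a^\circ\le2F[W_a](0)\le N$. Hence
$\E V_a(U)\ge V_a^\circ-1/(12\bar J)$.

Now sum \eqref{eq:epoch} over the epochs. Using $V_0^\circ=\frac12$,
$V_N^\circ\le F[W_N](x^\star)$, and $g(x^\star)\le\frac12$, we get
\begin{equation}
\sum_k\E\big[\theta_kf_k(\tilde u_k)+g(\tilde u_k)\big]
\le\sum_k\big(f_k(x^\star)+g(x^\star)\big)
+\tfrac12\norm{x^\star}^2+\tfrac12+\tfrac1{12}.
\label{eq:exact}
\end{equation}

\noindent\emph{Step 4: inexact minimization by proximal evaluations.}
Write $\Psi=F[G\tilde S_kG^\top]+g=q+t\,g$, where
$q(x)=\frac12z(x)^\top Mz(x)$. By \eqref{eq:sandwich},
$\frac12I\preceq M\preceq KI$ and $1\le t\le K$. Since
$\frac14\norm{\tilde u_k}^2\le\Psi(0)\le K/2$, the minimizer lies in the ball
$\mathcal B$ of radius $2\sqrt K$ about the origin. On $\mathcal B$, both $q$ and
$f_k$ are $3K^{3/2}$-Lipschitz.

Let $\epsilon_0=K^{-8}$ and $\rho=9K^3/\epsilon_0$. Let
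$g_\rho(x)=\min_ug(u)+\frac\rho2\norm{x-u}^2$ be the Moreau envelope, and put
$\Psi_\rho=q+t\,g_\rho\le\Psi$. One proximal evaluation gives the value and the
gradient of the convex function $\Psi_\rho$. As
$0\le g_\rho(x)\le\frac\rho2\norm x^2$, we have $0\le\Psi_\rho\le K^{15}$ on
$\mathcal B$.

We use the standard guarantee for the ellipsoid method \cite[Theorem~2.4]{Bub}
(bisection if $n=1$). For a convex function with values in $[-B,B]$ on a Euclidean
ball, $i$ iterations find a point of the ball whose value is within
$2Be^{-i/(2n^2)}$ of the minimum over the ball. Each iteration uses at most one
value, one subgradient, and $\mathcal O(n^2)$ operations. Thus
$\mathcal O(n^2\log K)$ iterations give $x\in\mathcal B$ with
$\Psi_\rho(x)\le\min\Psi+\epsilon_0/2$. Then $v_k=\prox_{g/\rho}(x)$ belongs to
$\mathcal B$, and
\[
\Psi(v_k)\le\Psi_\rho(x)+3K^{3/2}\norm{x-v_k}-\tfrac\rho2\norm{x-v_k}^2
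\le\Psi_\rho(x)+\frac{9K^3}{2\rho}\le\min\Psi+\epsilon_0 .
\]
Together with \eqref{eq:solves}, this proves the stated count of evaluations.

By strong convexity, $\norm{v_k-\tilde u_k}\le2\sqrt{\epsilon_0}$. Hence
$f_k(v_k)-f_k(\tilde u_k)\le6K^{3/2}\sqrt{\epsilon_0}$ and
\[
g(v_k)-g(\tilde u_k)\le\frac{\epsilon_0+q(\tilde u_k)-q(v_k)}t
\le\epsilon_0+6K^{3/2}\sqrt{\epsilon_0} .
\]
The two errors sum to at most $13K^{-5/2}\le1/(4N)$. These bounds also hold when
$v_k=v_{k-1}$ is reused, because $\Psi$ is then unchanged. With \eqref{eq:exact} we
obtain $\E\tilde R\le1+\frac12\norm{x^\star}^2$, and Lemma~\ref{lem:scale} gives
\eqref{eq:main2}.\hfill$\Box$

\section{Proof of Proposition~\ref{prop:low}}
\label{app:low}
Let $a=(\log N)^{-1/2}$. For large $N$, the cube $[-a,a]^n$ lies in the unit ball
and $g$ vanishes on it. Draw the coordinates of $x^\star$ independently with density
$a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. This density has Fisher information
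$\pi^2/a^2$. At step $k$, let $i=1+(k\bmod n)$ and $C_k=e_i^\top$, and draw
$y_k\in\{-1,1\}$ with mean $x_i^\star$, independently given $x^\star$. Then
\[
\E\big[f_k(x_k)-f_k(x^\star)\big]=\tfrac12\E(x_{k,i}-x_i^\star)^2 .
\]
Before step $k$, coordinate $i$ has been observed at most $k/n$ times, and each
observation has Fisher information at most $1/(1-a^2)$. By the van Trees inequality
\cite{GL}, the Bayes mean squared error of any estimator is at least the reciprocal
of the sum of the prior information and the expected information of the data. Since
$g\ge0$ and $g(x^\star)=0$, both $R(N)$ and $R_f(N)$ have expectation at least
\[
\sum_{k=0}^{N-1}\frac{1-a^2}{2(k/n+\pi^2/a^2)}
\ge\frac{n(1-a^2)}2\log\Big(1+\frac{Na^2}{n\pi^2}\Big)
=\frac n2(\log N-\log\log N)-\mathcal O(1).
\]
Some realization of $x^\star$ and the data attains at least this
average.\hfill$\Box$

\end{document}
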